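# Letting Jurors Hedge: The Worst-Case Price of Fusing Answer Distributions

Claude

*Autonomous unpublished manuscript*

## Abstract

A juror who may split a ballot says more than one who must name a single answer, but the verdict need not improve. We ask how much worse linear fusion of answer distributions can be than a vote on one sampled answer per expert. With equal weights and no assumption on the experts, the error grows by a factor of at most $1/(1-e^{-1/2})=2.541\ldots$, and this constant is optimal. With log-odds weights we assume only that single answers follow the one-coin model. For $N$ experts, the worst factor is then asymptotic to $2\log N/\log\log N$ with two possible answers, and to $(K-2)N$ with $K\ge3$. Bounding the weights makes the factor independent of both $N$ and $K$. In contrast, every nonlinear symmetric treatment of the individual distributions, including per-expert self-consistency, can turn an exponentially small error into almost certain failure.

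## 1 Introduction

A language model responds to a question with a distribution over answers. An ensemble can draw one answer from each model and hold a vote, or it can add up the distributions.

Rozza et al. (2026) find that adding the distributions helps under every weighting scheme they test. They derive their rule, a linear fusion with log-odds weights, by treating an expert's samples as independent given the true answer. Under that assumption, one expert who beats chance would become infallible with enough samples. Real models repeat their mistakes.

Suppose instead that the model describes only one answer per expert. The log-odds vote remains optimal for those answers. The fusion sees more, but it is no longer a Bayes rule for what it sees. Can keeping the distributions then hurt, and by how much?

We measure the damage as a ratio of error probabilities, which stays informative when errors are rare. The paper makes four contributions. (1) For equal weights, we find the exact worst-case ratio without using any model. (2) For log-odds weights of magnitude at most $L$, we show that it has order $L/\log L$. (3) For unrestricted reliabilities, we find its asymptotics in the number of experts, with the leading constant. The growth is sublogarithmic for two answers and linear for three or more. (4) We show that, among symmetric additive rules, these guarantees require linearity.

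## 2 Related work

**Sums and votes.** Kittler and Alkoot (2003) compare sum and vote fusion under specified noise laws and find that either can win. Repeatedly sampling and voting over one language model can also reduce accuracy (Chen et al., 2024; Liu, 2026; Bahuguna, 2026). We seek bounds over all laws of the distributions, for heterogeneous experts.

**Error of the weighted vote.** Log-odds weights are optimal (Nitzan and Paroush, 1982) in the one-coin version of the model of Dawid and Skene (1979). Their error is studied by Berend and Kontorovich (2015), Gao et al. (2016), and Kontorovich and Avital (2025). Chernoff bounds for the vote pass to the fusion by Jensen's inequality. Together with Theorem 4 of Kontorovich and Avital, this bounds our ratio by $2e^{\|w\|_2/2}$ for two answers, where $w$ is the weight vector. Our binary bound is $O(\log N/\log\log N)$, uniformly in the reliabilities.

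**Tail comparison.** Bentkus (2004) bounds the tail of a sum of independent $[0,1]$ variables by $e$ times a binomial tail, interpolated between integer thresholds. That interpolation can exceed the error of a majority vote by an unbounded factor. Feige's (2006) small-deviation conjecture is now proved (Fu et al., 2026; Nie and Wei, 2026; in general form, Ling, 2026). Applied directly, it gives the factor $6$ for equal weights. Combined with Proposition 1 below, it gives $O(L)$ for log-odds weights. We obtain the optimal constant in the first case and the optimal order in the second.

**Classical tools.** Proposition 1 extends a binary identity of Berend and Kontorovich. Proposition 2 is a first-passage argument in the style of Hoffmann-Jørgensen (1974). Appendix A uses the Hermite–Biehler argument; Ghosh et al. (2017) prove a related fact about rounding variables with real-rooted generating polynomials. Standard derandomisation (Langford and Shawe-Taylor, 2002) shows that returning the vote's most probable verdict at most doubles its error. That rule is not additive, and the argument does not cover linear fusion.

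## 3 Method

Section 3.1 defines the comparison and Section 3.2 states the model. Section 3.3 gives the two inequalities behind the weighted bounds.

### 3.1 What is being compared

There are $N$ experts and a set $\mathcal V$ of $K\ge2$ answers. A random question has a true answer $z$ and a *profile* $p=(p_1,\dots,p_N)$ of distributions on $\mathcal V$. Given $(z,p)$, draw $a_i\sim p_i$ independently. We call $a=(a_1,\dots,a_N)$ a *configuration*, and write $\mathbb P_p$ and $\mathbb E_p$ for its conditional law and expectation. If $p_i$ is an empirical distribution, drawing $a_i$ means keeping one of the expert's samples. We write $\delta_u$ for the point mass at $u$.

For real weights $w_i$, define

$$
S_v(a)=\sum_i w_i\mathbf 1\{a_i=v\},
\qquad
\bar S_v(p)=\sum_i w_i\,p_i(v). \tag{1}
$$

The *vote* maximises $S_v$, breaking ties uniformly. Its error probability is $R$.

The *fusion* maximises $\bar S_v$. Call a profile *bad* if $\bar S_v\ge\bar S_z$ for some $v\ne z$, and let $F$ be the probability of a bad profile. Ties thus count against the fusion. None of our lower bounds relies on a tie.

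### 3.2 A model for single answers only

For the weighted results we assume

$$
\mathbb P(a\mid z)=\prod_i\mu_i(a_i),
\qquad
\mu_i(u)=
\begin{cases}
\pi_i,&u=z,\\[2pt]
\dfrac{1-\pi_i}{K-1},&u\ne z,
\end{cases} \tag{2}
$$

with reliabilities $\pi_i\in(0,1)$. The log-odds weights are

$$
w_i=\log\frac{(K-1)\pi_i}{1-\pi_i}. \tag{3}
$$

They may be negative. With these weights, $\mathbb P(a\mid z)=c\,e^{S_z(a)}$ for a constant $c$. The vote has conditional error $R$ for every $z$, and is the Bayes rule for $a$ under a uniform prior.

Assumption (2) holds whenever the $p_i$ are independent given $z$ and have conditional means $\mu_i$. We call this the case of *independent reports*. It allows any dependence among one expert's samples. Our upper bounds need only (2).

**Remark 1.** The choice of weights matters. Take $K=2$ and two experts with weights $1+\eta$ and $1$. The first always places mass $\eta$ on the wrong answer. The second reports a point mass, which is wrong with probability $1/4$. Then (2) holds and $R=\eta$, but $F\ge1/4$ because $(1+\eta)(1-2\eta)<1$. So $F/R$ is unbounded even for weights arbitrarily close to equal.

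### 3.3 What the vote's error controls

A narrow win for the truth is almost as likely as the same configuration with the runner-up true. The vote's error therefore also bounds its near misses.

**Proposition 1 (Near misses).** *Assume (2) and (3), and put*

$$
\varphi_z(a)=\min\Big\{1,\ \max_{v\ne z}e^{S_v(a)-S_z(a)}\Big\}.
$$

*Then $\mathbb E[\varphi_z(a)\mid z]\le2R$.*

*Proof.* By symmetry the expectation does not depend on $z$, so we average over $z$. For each $a$, sort the numbers $e^{S_v(a)}$ as $y_1\ge\dots\ge y_K$. Then

$$
\mathbb E[\varphi_z\mid z]=\frac cK\sum_a\Big(y_2+\sum_{j\ge2}y_j\Big)
\le\frac{2c}K\sum_a\sum_{j\ge2}y_j=2R. \qquad\square
$$

On a bad profile, some rival has a non-negative expected margin over the truth. The next inequality bounds from below the chance that this margin exceeds its mean. We write $x_+=\max(x,0)$ and $x_-=(-x)_+$.

**Proposition 2 (Exceeding the mean).** *Let $U=\sum_iU_i$ be a finite sum of independent centred variables, and let $A=\mathbb EU_+$. Every sub-sum $U'$ satisfies $\mathbb EU'_+=\mathbb EU'_-\le A$. For every $J\ge0$,*

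$$
A\le(J+4A)\,\mathbb P(U>0)+\sum_i\mathbb E(U_i-J)_+. \tag{4}
$$

*Proof.* A sub-sum is a conditional expectation of $U$, so Jensen's inequality gives the first claim.

For the second, assume $A>0$. Let $\tau$ be the first $k$ with $U_1+\dots+U_k\ge2A$, or $\infty$ if there is none. The remainder $U_{>k}=\sum_{i>k}U_i$ is independent of $\{\tau=k\}$. By Markov's inequality it exceeds $-2A$ with probability at least $1/2$. Hence $\mathbb P(\tau<\infty)\le2\mathbb P(U>0)$.

The partial sum before time $\tau$ is below $2A$, so

$$
U_+\le(2A+J)\mathbf 1\{U>0\}+\sum_k\mathbf 1\{\tau=k\}\big[(U_k-J)_++(U_{>k})_+\big].
$$

Take expectations. The remainders contribute at most $A\,\mathbb P(\tau<\infty)\le2A\,\mathbb P(U>0)$. $\square$

## 4 Results

Section 4.1 treats equal weights, Section 4.2 log-odds weights, and Section 4.3 nonlinear rules.

### 4.1 Equal weights

**Proposition 3 (The exact model-free price).** *With all weights equal to $1$, for every $N$, $K$ and law of $(z,p)$,*

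$$
F\le\frac{R}{1-e^{-1/2}}.
$$

*The constant cannot be reduced, even for $K=2$.*

Appendix A proves this question by question. An answer that does not strictly lead in expected votes wins the plurality with probability at most $e^{-1/2}$. The bound therefore survives shared misconceptions and arbitrary variation in difficulty.

### 4.2 Log-odds weights

**Proposition 4 (Bounded weights).** *Assume (2) and (3), with all $|w_i|\le L$. For every $t>0$,*

$$
\frac FR\le2e^t+4+\frac{2L}t. \tag{5}
$$

*As $L\to\infty$, this gives $F/R\le(2+o(1))L/\log L$, uniformly in $N$ and $K$. For a suitable $K=K(L)$, two experts with independent reports attain $(1-o(1))L/\log L$.*

*Proof.* Condition on $z$ and write $\varphi=\varphi_z$. Let $W$ be the set of configurations in which some answer strictly outscores $z$, so that $\mathbb P(W)\le R$.

Fix a bad profile $p$ and a rival $v$ with $\bar S_v\ge\bar S_z$. Put

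$$
T_i=w_i\big(\mathbf 1\{a_i=v\}-\mathbf 1\{a_i=z\}\big),
\qquad
U_i=T_i-\mathbb E_pT_i.
$$

Let $T=\sum_iT_i$, $U=\sum_iU_i$ and $A=\mathbb E_pU_+$. Since $\mathbb E_pT\ge0$, we have $T\ge U$. Hence $\{U>0\}\subseteq W$, and

$$
\mathbb E_p\varphi\ge\mathbb E_pe^{-U_-}\ge e^{-A}. \tag{6}
$$

If $A\le t$, then $e^t\,\mathbb E_p\varphi\ge1$. If $A>t$, apply (4) with $J=2L$. Its last term vanishes, leaving $(4+2L/t)\,\mathbb P_p(W)\ge1$. Every bad profile therefore satisfies

$$
1\le e^t\,\mathbb E_p\varphi+(4+2L/t)\,\mathbb P_p(W).
$$

Averaging over profiles and using Proposition 1 proves (5). For the asymptotic bound, take $t=\log L-2\log\log L$.

For the lower bound, let $K$ be the least integer such that

$$
\varepsilon:=\frac{K-1}{K-1+e^L}\ge\frac{\log L}L.
$$

Then $\varepsilon\sim(\log L)/L$. Take $w_1=L$ and $w_2=(1-\varepsilon)L$, with reliabilities determined by (3). The vote follows expert 1, so $R=\varepsilon$.

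Let expert 1 always report $\mu_1$, and let expert 2 report a point mass drawn from $\mu_2$. Whenever expert 2 names $v\ne z$, we have $\bar S_v>w_2=\bar S_z$. The odds that it does so are $e^{\varepsilon L}\varepsilon/(1-\varepsilon)\ge\log L$. Thus $F\to1$. $\square$

With four options and reliabilities in $[0.02,0.98]$, the range used by Rozza et al., we have $L<5$. Taking $t=1.2$ gives $F<19R$ for a pool of any size.

Now remove the bound on the weights. Let $\Lambda(N,K)$ be the supremum of $F/R$ over all reliabilities and all laws satisfying (2), with weights (3). Let $\Lambda_{\rm ind}(N,K)\le\Lambda(N,K)$ be the supremum over independent reports.

**Proposition 5 (Unrestricted reliabilities).**

*(a) As $N\to\infty$, both $\Lambda(N,2)$ and $\Lambda_{\rm ind}(N,2)$ equal*

$$
(2+o(1))\,\frac{\log N}{\log\log N}.
$$

*(b) Let $K\ge3$, $N\ge4$ and $M=N(K-2)$. Then*

$$
1+(N-1)(K-2)\ \le\ \Lambda(N,K)\ \le\ M+5\sqrt M+2\log M+19.
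$$

*In particular, $\Lambda(N,K)\sim(K-2)N$ as $N\to\infty$, uniformly in $K\ge3$. Moreover,*

$$
\Lambda_{\rm ind}(N,K)\ge1+\tfrac12(N-1)(K-2).
$$

Appendix B proves the upper bounds and Appendix C the lower bounds.

**Remark 2.** A third answer lets an expert move between two wrong answers without changing the probability of the configuration. Each error of the vote has up to $N(K-2)$ such neighbours, and slight hedging can turn them all into errors of the fusion. With two answers, moving expert $i$ against the truth always costs a factor $e^{-|w_i|}$ in probability. Weights much larger than $\log N$ then cease to matter.

**Remark 3.** The guarantees are available without labels. The agreement moments in Proposition 1 of Rozza et al. are multilinear in the distributions of distinct experts, so (2) alone determines them. Their reconstruction formula therefore gives consistent weights from i.i.d. unlabelled questions, provided $K\ge3$ and three reliabilities differ from $1/K$. Since $F$ counts ties as errors, the error of the fitted fusion has limit superior at most $F$.

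### 4.3 Why the rule must be linear

Let $g$ map distributions on $\mathcal V$ to vectors in $\mathbb R^{\mathcal V}$ and commute with relabelling of the answers. The *$g$-rule* maximises $\sum_ig(p_i)(v)$. Call $g$ *linear* if there is a $\beta$ such that, for all distributions $q$ and answers $u,v$,

$$
g(q)(v)-g(q)(u)=\beta\,\big(q(v)-q(u)\big). \tag{7}
$$

**Proposition 6 (Nonlinear rules can fail completely).** *If $g$ is not linear, there are reports, i.i.d. given $z$ and satisfying (2) with a common $\pi>1/K$, for which $R$ decays exponentially in $N$ while the error of the $g$-rule tends to $1$.*

*Proof.* By symmetry, (7) holds at all point masses for a single $\beta$. It fails at some $q$. After relabelling, there are $v\ne z$ and $\eta>0$ with

$$
g(q)(v)-g(q)(z)=\beta\big(q(v)-q(z)\big)+\eta.
$$

Let $\mu$ be the distribution in (2) with reliability $\pi$. For $\pi$ close to $1/K$, all its entries are at least $1/(2K)$. Each expert reports $q$ with probability $1/(2K)$, and $\delta_u$ with probability $\mu(u)-q(u)/(2K)$. The mean report is $\mu$, so (2) holds. Moreover,

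$$
\mathbb E\big[g(p_i)(v)-g(p_i)(z)\big]=\frac{\eta}{2K}-\beta\big(\mu(z)-\mu(v)\big),
$$

which is positive for $\pi$ slightly above $1/K$. By the law of large numbers, $v$ outscores $z$ under the $g$-rule with probability tending to $1$. Hoeffding's inequality gives the exponential decay of $R$. $\square$

The same proof applies to a bounded randomised $g$ whose mean is not linear. It thus covers each expert's argmax, the mode of three or more independent samples, temperature changes, and the smoothed logarithmic pool.

## 5 Conclusion

Adding answer distributions can be worse than voting on sampled answers, but the loss is limited. Equal weights cost at most a factor of $1/(1-e^{-1/2})$ on any population of questions. Bounded log-odds weights cost a constant factor whenever the one-coin model holds for single answers. This gives the fusion of Rozza et al. a guarantee that does not treat repeated samples as independent witnesses. Nonlinear symmetric additive rules have no such guarantee.

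## 6 AI usage

This paper was written by an AI system. The proofs have not been formally verified.

## Limitations

The baseline is one *sampled* answer per expert. The greedy vote is one of the nonlinear rules of Section 4.3, and we claim no bound relative to it. The weighted results assume a fixed answer set and the one-coin law.

The bounds are worst-case, and the examples for Proposition 5 use extremely reliable experts. Two leading constants are determined only within a factor of two: that of Proposition 4, and that of $\Lambda_{\rm ind}$ for $K\ge3$.

## Appendix A. Proof of Proposition 3

We use two published facts.

- **Hoeffding (1956).** Among sums $X$ of a fixed number of independent Bernoulli variables with fixed $\mathbb EX$, the maximum of any $\mathbb Ef(X)$ is attained with all success probabilities in $\{0,r,1\}$, for a single $r$.
- **Hamza (1995).** The median and mean of a binomial distribution differ by at most $\log2$.

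**Bernoulli sums.** We first show that, for a sum $X$ of independent Bernoulli variables and an integer $k\ge0$,

$$
\mathbb EX\ge k+\tfrac12
\quad\Longrightarrow\quad
\mathbb P(X\le k)\le e^{-1/2}. \tag{8}
$$

Lowering the success probabilities increases $\mathbb P(X\le k)$, so assume $\mathbb EX=k+1/2$. Apply Hoeffding's result, and subtract the deterministic successes from both $X$ and $k$. It remains to bound $G(k+1/2)$, where

$$
G(s)=\mathbb P\big(\mathrm{Bin}(n,s/n)\le k\big),\qquad 0\le k\le n-1.
$$

For $k=0$ the value is $(1-\frac1{2n})^n\le e^{-1/2}$. For $k=n-1$ it is $1-(1-\frac1{2n})^n\le1/2$.

For $1\le k\le n-2$, put $b_j=\mathbb P(\mathrm{Bin}(n-1,s/n)=j)$, so that $G'(s)=-b_k$. We have

$$
b_{k-1}b_{k+1}=\frac k{k+1}\cdot\frac{n-1-k}{n-k}\,b_k^2\ge\frac{b_k^2}4.
$$

Thus $b_{k-1}+b_{k+1}\ge b_k$, and so $b_k\le1/2$. Hamza's result and continuity give $G(k+\log2)\le1/2$. Therefore

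$$
G(k+\tfrac12)\le\tfrac12+\tfrac12\big(\log2-\tfrac12\big)<0.6<e^{-1/2},
$$

which proves (8).

**From a plurality to a Bernoulli sum.** Fix $z$, a bad profile, and a rival $v$ with $\bar S_v\ge\bar S_z$. The margin $T=S_v-S_z$ is a sum of independent variables $T_i\in\{-1,0,1\}$, and $\mathbb E_pT\ge0$. Let $B$ be an independent fair bit. Under uniform tie-breaking, the vote returns $z$ with probability at most

$$
\mathbb P_p(T<0)+\tfrac12\mathbb P_p(T=0)=\mathbb P_p(T+B\le0).
$$

Set $Y=T+B+2N+1$ and $X=\lfloor Y/2\rfloor$. Then $T+B\le0$ exactly when $X\le N$. The parity of $Y$ is uniform, so

$$
\mathbb E_pX=\tfrac12\big(\mathbb E_pY-\tfrac12\big)\ge N+\tfrac12.
$$

We claim that $X$ is distributed as a sum of independent Bernoulli variables. Consider

$$
h(x)=(1+x)\,\mathbb E_px^Y=\tfrac12\,x^{N+1}(1+x)^2\prod_i\mathbb E_px^{T_i+1}.
$$

Each factor in the product has degree at most two and non-negative coefficients. Hence every root $r$ of $h$ has $\operatorname{Re}r\le0$. For $\operatorname{Re}x>0$ we have $|x-r|\ge|-x-r|$, strictly at the root $r=-1$, and $h(x)\ne0$. It follows that $|h(x)|>|h(-x)|$.

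Let $f(y)=\mathbb E_py^X$. Checking even and odd values of $Y$ separately gives

$$
2x\,f(x^2)=h(x)-h(-x).
$$

So $f$ has no roots outside $(-\infty,0]$. Since $f(1)=1$, it factors into Bernoulli generating polynomials, which proves the claim.

By (8), the vote errs with probability at least $1-e^{-1/2}$ on every bad profile. Averaging gives $R\ge(1-e^{-1/2})F$.

**Optimality.** Take $K=2$ and $N=2n-1$. Let $n-1$ experts put all their mass on the wrong answer, and let the other $n$ put mass $x>1/(2n)$ on it. Then $F=1$ and $R=1-(1-x)^n$. Let $x\downarrow1/(2n)$ and then $n\to\infty$. $\square$

## Appendix B. Proof of Proposition 5: upper bounds

Put $D=N(K-1)$. We prove that, for all $t>0$ and $C>3$,

$$
\frac FR\le2e^t+2C+4+\frac{2\log D+2}{t}+\frac C{C-3}\,N(K-2). \tag{9}
$$

For $K=2$, the choice $C=4$ and $t=\log\log N-2\log\log\log N$ gives the upper bound in (a). For $K\ge3$, the choice $t=1$ and $C=3+\sqrt M$ gives that in (b), since $D\le2M$ and $2e+12+2\log2<19$.

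**Neighbours of errors.** Condition on $z$, write $P(a)=\mathbb P(a\mid z)$, and keep $\varphi$ and $W$ from the proof of Proposition 4. Write $a\sim b$ when two configurations differ in exactly one coordinate, and define

$$
H(a)=\sum_{b\sim a}\varphi(b)\,\frac{P(b)}{P(a)}.
$$

Let $W'$ consist of the configurations obtained from a member of $W$ by replacing one wrong answer with another wrong answer. Such a replacement preserves $P$. Counting neighbours gives

$$
\mathbb EH=D\,\mathbb E\varphi\le2DR,
\qquad
P(W')\le N(K-2)R.
$$

By averaging over profiles, (9) follows once we show that every bad profile satisfies

$$
1\le e^t\,\mathbb E_p\varphi+\Big(2C+4+\frac{2\log D}t\Big)\mathbb P_p(W)+\frac{\mathbb E_pH}{Dt}+\frac C{C-3}\,\mathbb P_p(W'). \tag{10}
$$

Fix a bad profile, and define $v,T_i,T,U_i,U,A$ as in the proof of Proposition 4. If $A\le t$, then (6) gives (10). Assume from now on that $A>t$, and put

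$$
J=2\log D+2CA.
$$

**Heavy experts.** Call $i$ *heavy* if $2|w_i|>J$. This implies $|w_i|>CA$. For a heavy expert, choose a median $m_i$ of $T_i$ among the values it takes under $\mathbb P_p$. A median minimises mean absolute deviation, so Proposition 2 gives

$$
\mathbb E_p|T_i-m_i|\le\mathbb E_p|U_i|\le2A.
$$

Distinct values of $T_i$ are at least $|w_i|$ apart. Consequently

$$
|m_i-\mathbb E_pT_i|\le2A,
\qquad
\mathbb P_p(T_i\ne m_i)\le2/C. \tag{11}
$$

Let $U^{(i)}=U-U_i$. It is independent of $a_i$, and $\mathbb E_pU^{(i)}_-\le A$. If $b$ agrees with $a$ outside coordinate $i$ and $T_i(b)=m_i+s$, then (11) and $\mathbb E_pT\ge0$ give

$$
T(b)\ge U^{(i)}(a)-2A+s. \tag{12}
$$

Call a heavy expert *free* if $K\ge3$ and one of the following holds:

- $w_i>0$ and $m_i=0$;
- $w_i<0$ and $m_i=w_i$.

When a free expert has $T_i=m_i$, we can raise $T_i$ by $|w_i|$ by exchanging one wrong answer for another. In the first case we change its answer to $v$. In the second we change it from $v$ to an answer outside $\{v,z\}$.

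If a heavy expert is not free, there are three possibilities:

- $m_i=|w_i|$, and $T_i$ has no larger value;
- $w_i>0$, the value $m_i$ comes from $z$, and larger values come from wrong answers;
- $w_i<0$, the value $m_i$ comes from a wrong answer, and the only larger value comes from $z$.

In each of these, changing an answer with $T_i>m_i$ to one with $T_i=m_i$ multiplies $P$ by $e^{|w_i|}$.

**Case 1: some heavy expert $i$ is free.** By (11), Markov's inequality and independence, the event

$$
\{T_i=m_i\}\cap\{U^{(i)}>-(C-2)A\}
$$

has probability at least

$$
\Big(1-\frac2C\Big)\Big(1-\frac1{C-2}\Big)=\frac{C-3}C.
$$

On this event, make the exchange described above. By (12) with $s=|w_i|>CA$, the resulting configuration lies in $W$. Hence $\mathbb P_p(W')\ge(C-3)/C$, and (10) holds.

**Case 2: no heavy expert is free.** Put $x_i=\mathbb P_p(T_i>m_i)$. For each heavy $i$ with $T_i(a)>m_i$, change $a_i$ to a fixed answer with $T_i=m_i$. Different experts give different neighbours $b$ of $a$. By (12) with $s=0$, this neighbour contributes at least

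$$
\exp\big(|w_i|-2A-U^{(i)}_-\big)
$$

to $H(a)$. Independence and Jensen's inequality yield

$$
\mathbb E_pH\ge e^{-3A}\sum_{i\text{ heavy}}x_i\,e^{|w_i|}.
$$

Always $U_i\le2|w_i|$, so $U_i>J$ requires $i$ to be heavy. By (11) and $J>2A$, it also requires $T_i>m_i$. Using $y\le e^{y/2}$, we obtain

$$
\sum_i\mathbb E_p(U_i-J)_+
\le\sum_{i\text{ heavy}}x_i\,(2|w_i|-J)
\le e^{3A-J/2}\,\mathbb E_pH
\le\frac{\mathbb E_pH}D.
$$

Proposition 2 now gives

$$
A\le\big(2\log D+(2C+4)A\big)\,\mathbb P_p(W)+\frac{\mathbb E_pH}D.
$$

Dividing by $A>t$ proves (10). $\square$

## Appendix C. Proof of Proposition 5: lower bounds

Each construction has $n=N-1$ *juniors* of weight $w$ and one *senior* of weight $w_0$. The weights determine the reliabilities through (3). We describe the law for one $z$ and obtain the others by relabelling.

### C.1 Two answers

For large $n$, put

$$
d=\log\log n,\qquad
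\lambda=\frac d{2\log n},\qquad
\varepsilon=\frac\lambda n,\qquad
w=\log\frac{1-\varepsilon}\varepsilon,\qquad
w_0=nw-d.
$$

Then $w>\log n$ and $0<d<2w$. Each junior errs with probability $\varepsilon$, and the senior with probability $\varepsilon_0=1/(1+e^{w_0})$.

Since $(n-2)w<w_0<nw$, the vote follows the senior unless all juniors oppose it. Therefore

$$
R=\varepsilon_0\big(1-(1-\varepsilon)^n\big)+(1-\varepsilon_0)\varepsilon^n
\le\varepsilon_0\big(\lambda+e^{-d}\big),
$$

where we used $(1-\varepsilon_0)\varepsilon^n=\varepsilon_0e^{-d}(1-\varepsilon)^n$.

Let each junior always report its $\mu_i$, and let the senior report a point mass drawn from its own. These are independent reports. Whenever the senior is wrong,

$$
\bar S_z-\bar S_v=nw(1-2\varepsilon)-w_0=d-2\lambda w<0.
$$

Thus $F\ge\varepsilon_0$, and

$$
\frac FR\ge\frac1{\lambda+e^{-d}}=\frac{2\log n}{\log\log n+2}.
$$

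This completes (a).

### C.2 Three or more answers

Fix $n\ge3$ and $K\ge3$. Set $w_0=(n-1)w+\sqrt w$ and let $w\to\infty$.

The probability of a configuration is proportional to $\exp(-\sum_{i:a_i\ne z}w_i)$. Let $\rho$ be the probability of any one configuration in which the senior is right and all juniors are wrong. Call such a configuration *unanimous for $v$* if all juniors answer $v$, and *nearly unanimous for $v$* if exactly $n-1$ do. Since $n\ge3$, the configuration determines $v$.

If the senior is right, the vote errs exactly on the $K-1$ unanimous configurations. If the senior is wrong, an error also requires a wrong junior. Each such configuration has probability at most $\rho e^{-\sqrt w}$, and their number is bounded. Hence

$$
R=(K-1+o(1))\,\rho. \tag{13}
$$

**General reports.** Put $x=1/(1+n(K-2))$. For each configuration that is nearly unanimous for $v$, form the following profile. The dissenting junior, whose answer is $u$, reports $(1-x)\delta_u+x\delta_v$. Everyone else reports the point mass at their answer. Give this profile probability $\rho/(1-x)$.

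For each configuration $a$ that is neither unanimous nor nearly unanimous, give its point-mass profile the probability that (2) assigns to $a$.

Sampling from this mixture produces each nearly unanimous configuration with probability $\rho$. It produces each unanimous one with probability

$$
n(K-2)\,\frac{x\rho}{1-x}=\rho.
$$

So the mixture is a probability law and satisfies (2).

On each modified profile, $\bar S_v=(n-1+x)w>w_0=\bar S_z$ for large $w$. These profiles have total probability $(K-1)(1+n(K-2))\rho$. Dividing by (13) gives

$$
\Lambda(N,K)\ge1+n(K-2).
$$

**Independent reports.** Number the wrong answers $1,\dots,m$, where $m=K-1$. Define

$$
x_u=(nK)^u\,w^{-1/4},
\qquad
q_u=\delta_u+x_u\sum_{v<u}(\delta_v-\delta_u).
$$

For large $w$ these are distributions on the wrong answers, and the matrix with rows $q_u$ tends to the identity. There is therefore a probability vector $r$, with $r_u\to1/m$, such that $\sum_ur_uq_u$ is uniform on the wrong answers.

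Let $\pi$ be the juniors' reliability. Independently, each junior reports $\delta_z$ with probability $\pi$ and $q_u$ with probability $(1-\pi)r_u$. The senior independently reports a point mass drawn from its $\mu_i$. The mean reports are those of (2).

Suppose the senior is right. Each assignment of distributions $q_u$ to all the juniors gives a profile of probability $(1+o(1))\rho$. If all report $q_v$, then $\bar S_v=(n-o(1))w>w_0$. If $n-1$ report $q_v$ and one reports $q_u$ with $u>v$, then $x_u\ge nKx_v$, so

$$
\bar S_v=w\big[n-1-(n-1)(v-1)x_v+x_u\big]\ge w(n-1+x_v)>w_0=\bar S_z.
$$

This gives $m+n\binom m2$ distinct bad profiles. Dividing their total probability by (13) yields

$$
\Lambda_{\rm ind}(N,K)\ge1+\tfrac12\,n(K-2),
$$

which completes (b). $\square$
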